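# Identifiability of Causal Entropy and of All Analytic Functionals of Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal entropy and causal information gain summarize interventional distributions by a single number. The do-calculus decides when such a distribution is identifiable under hidden confounding, but a summary can be identifiable when the distribution is not. We determine when this happens, for every causal graph on discrete variables and every collection of fully recorded observational and experimental distributions. First, a real-analytic functional of a causal effect is identifiable if and only if it is a function of the effect's *core*: an explicit list of effects that the do-calculus derives both from the given effect and from the data. This is false for infinitely differentiable functionals. Second, we give a complete polynomial-time identification algorithm for all linear combinations of causal entropies, across any number of interventions and for any fixed ranges. It yields graphical criteria for causal entropy, causal information gain, their conditional versions and post-intervention mutual information. It also finds every linear identity between these quantities.

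## 1. Introduction

Many tasks in causal machine learning need only a summary of an interventional distribution. Variables can be ranked by their causal information gain on a target (Simoes et al., 2023), and the same quantity is used to learn abstractions (Simoes et al., 2025). Information flow (Ay and Polani, 2008) and causal strength (Janzing et al., 2013) are further examples. Simoes et al. (2024) proved bounds and chain rules for causal entropy and causal information gain. Their motivation includes unobserved confounding, and they leave identifiability for future work.

One can identify the interventional distribution and then evaluate the summary. The completeness theorems for the do-calculus (Shpitser and Pearl, 2006a; Huang and Valtorta, 2006) say when the first step is possible. When it is not, they provide two models with the same data and different interventional distributions. Those distributions may still have the same entropy. Moreover, a difference of two non-identifiable entropies can be identifiable (Example 14).

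We settle the identification problem for these quantities, and characterize the identifiable analytic summaries of any causal effect. Our contributions are as follows.

- We prove that an analytic functional of a causal effect is identifiable exactly when it is determined by the core of the effect. A local version holds for arbitrary functionals (Theorem 4).
- We show that the global statement needs its hypotheses. In particular, some identifiable $C^\infty$ functional is not determined by the core (Propositions 7 and 8).
- We give a normal form for linear combinations of causal entropies, and prove that it decides identifiability in polynomial time (Theorem 11). This gives all their linear identities and criteria for the individual quantities (Corollaries 12 and 13).

Section 2 fixes the setting. Section 3 treats general functionals and Section 4 treats causal entropies. Section 5 compares the results with earlier work, and Section 6 discusses their scope. All proofs are in the appendices.

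## 2. Formal Setting

### 2.1 Causal Graphs and Identifiability

Let $G$ be an acyclic directed mixed graph on a finite set $V$. Each variable $i\in V$ has a finite range $R_i$ with at least two elements, and $R_S=\prod_{i\in S}R_i$. The set $\mathrm{pa}(S)$ of parents of vertices of $S$ may meet $S$. A *sink* of $S$ is a vertex of $S$ with no child in $S$. A nonempty set is *connected* if its own bidirected edges connect it. The *districts* of $S$ are its maximal connected subsets.

A structural causal model (SCM) for $G$ has independent hidden variables $U$, each attached to a set of vertices that are pairwise joined by bidirected edges. Each vertex has a mechanism $p_i(v_i\mid v_{\mathrm{pa}(i)},U)$ that uses only the hidden variables attached to it. Put
$$Q[S](v):=p(v_S\mid do(v_{V\setminus S}))=\mathbb E_U\prod_{i\in S}p_i(v_i\mid v_{\mathrm{pa}(i)},U).\tag{1}$$
An SCM is *positive* if $Q[V]>0$, which makes every $Q[S]$ positive. It is *noisy* if all mechanisms are bounded below by a positive constant.

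Fix a family $\mathcal A$ of subsets of $V$. The *data* of an SCM are $(Q[A])_{A\in\mathcal A}$. Observational data correspond to $\mathcal A=\{V\}$.

**Definition 1 (Identifiability).** A quantity is *identifiable* if it has the same value in any two positive SCMs for $G$ with the same ranges and data.

**Definition 2 (Derivable Sets).** Let $\mathrm{Int}(A)$ be the smallest family that contains the districts of $A$ and, with each $C$, the districts of $C\setminus J$ for every set $J$ of sinks of $C$. Put $\mathcal D=\bigcup_{A\in\mathcal A}\mathrm{Int}(A)$. A set is *derivable* if all its districts lie in $\mathcal D$.

Derivability is the usual polynomial-time test of identification algorithms (Appendix A). Write $\mathrm{An}_X(E)$ for the ancestors of $E$, including $E$, in the induced subgraph $G[V\setminus X]$. Then $p(e\mid do(X=x))$ is a margin of $Q[\mathrm{An}_X(E)]$, and the do-calculus identifies it when $\mathrm{An}_X(E)$ is derivable.

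### 2.2 Latent Projections

Fix $O\subseteq V$. For $i\in O$, let $\bar i$ consist of $i$ and all vertices with a directed path to $i$ that meets $O$ only in $i$. Put $\bar S=\bigcup_{i\in S}\bar i$. The *latent projection* $G^*$ of $G$ onto $O$ has an edge $j\to i$ if $j\in\mathrm{pa}(\bar i)$. It has an edge $i\leftrightarrow j$ if $\bar i$ and $\bar j$ meet or are joined by a bidirected edge.

Every SCM for $G$ induces an SCM for $G^*$ (Evans, 2016), in which (1) becomes
$$K_S:=p(v_S\mid do(v_{O\setminus S}))=\sum_{v_{\bar S\setminus S}}Q[\bar S].\tag{2}$$
A star marks notions taken in $G^*$.

### 2.3 Causal Entropy and Causal Information Gain

We use the definitions of Simoes et al. (2023, 2024). An intervention protocol $X'$ is a fixed distribution $p_{X'}$ on $R_X$. For disjoint $X,Y,Z$,
$$\begin{aligned}
H_c(Y\mid Z,do(X\sim X'))&:=\textstyle\sum_x p_{X'}(x)\,H(Y\mid Z,do(X=x)),\\
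I_c(Y\mid Z,do(X\sim X'))&:=H(Y\mid Z)-H_c(Y\mid Z,do(X\sim X')),\\
\mathrm{MI}_c(Y\mid Z,do(X\sim X'))&:=H_c(Y\mid do(X\sim X'))-H_c(Y\mid Z,do(X\sim X')).
\end{aligned}$$
These are the conditional causal entropy, the conditional causal information gain and the post-intervention mutual information. Taking $Z=\emptyset$ in the first two gives causal entropy and causal information gain.

## 3. Identifiability of Functionals of Causal Effects

We first describe the part of a causal effect that the do-calculus recovers. We then show that every identifiable analytic functional factors through it.

### 3.1 The Core of a Causal Effect

Fix $O\subseteq V$, the ranges of its variables, and sets $Y_1,\dots,Y_k\subseteq O$. The *target* is
$$T=(K_{Y_1},\dots,K_{Y_k}).$$
The main case is $O=X\cup Y$ and $T=p(y\mid do(x))$. Adding the component $K_O=p(x,y)$ allows functionals that compare intervening with observing. In this section the ranges outside $O$ are unrestricted, as in classical nonparametric identification: Definition 1 must hold for every choice of them.

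**Definition 3 (Core).** Let $\mathcal S=\bigcup_j\mathrm{Int}^*(Y_j)$. The *core* of $T$ is the family of those $K_S$ with $S\in\mathcal S$ for which $\bar S$ is derivable.

The do-calculus computes each member of the core both from $T$ and from the data. A *functional* is a real function $\Phi$ on tuples of strictly positive conditional distributions of the same shape as $T$. It is *determined by the core* if any two positive SCMs with the same core give the same value $\Phi(T)$.

**Theorem 4 (Completeness for Functionals).**

1. Let $\Phi$ be any identifiable functional. Then the target of every noisy SCM has a neighbourhood in which $\Phi$ is determined by the core.
2. A real-analytic functional is identifiable if and only if it is determined by the core.

Analytic functionals include moments, correlations, odds ratios, Shannon entropies, Rényi entropies of finite order and Kullback–Leibler divergences. Part 1 assumes no regularity at all.

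The main step of the proof moves $T$ in an arbitrary direction that preserves the core, while keeping the data exactly fixed. The change may have to pass through variables outside $O$, which the data record and the target omits.

For a single outcome the core is either the whole effect or empty.

**Corollary 5 (All or Nothing).** Let $Y$ be a single variable, and suppose that $p(y\mid do(x))$ is not identifiable. Then every identifiable functional of it is constant on the noisy SCMs.

This applies, for example, to the median, the sign of an average effect, the entropy after a stochastic intervention, and the information flow for a fixed protocol.

**Example 6.** Take observational data, the graph $X\to Y_1\to Y_2\to Y_3$ with $X\leftrightarrow Y_1\leftrightarrow Y_3$, and $T=p(y_1,y_2,y_3\mid do(x))$. Here $\mathcal S$ consists of $\{Y_1,Y_3\}$ and the three singletons, and only $\{Y_2\}$ and $\{Y_3\}$ are derivable. The identifiable analytic functionals are therefore exactly those determined by
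$$T(y_2\mid y_1,x)\qquad\text{and}\qquad\sum_{y_1}T(y_1\mid x)\,T(y_3\mid y_1,y_2,x).$$
The second is neither a margin nor a conditional of $T$.

### 3.2 Necessity of the Hypotheses

Part 1 of Theorem 4 suggests that continuity might suffice in part 2. Even smoothness does not.

**Proposition 7.** For a graph on seven binary variables with observational data, some $C^\infty$ functional of a causal effect is identifiable but not determined by the core.

In the example, the effects with a given core fall into two separated groups. An inequality between observational and interventional probabilities reveals which group is the true one.

The convention on ranges is also needed.

**Proposition 8.** If the variables outside $O$ are required to be binary, a polynomial functional can be identifiable without being determined by the core.

## 4. Identifiability of Causal Entropy and Information Gain

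For entropies we obtain more. The criterion is algorithmic, and it holds for every fixed choice of ranges, including binary ones.

### 4.1 A Normal Form

**Definition 9 (Causal Information Measure).** A *causal information measure* is a finite sum
$$F=\sum_n c_n\,H(E_n\mid do(X_n=x_n)),\qquad c_n\in\mathbb R,\quad E_n\cap X_n=\emptyset,$$
where $X_n=\emptyset$ is allowed.

All linear combinations of the quantities in Section 2.3 have this form, even if their interventions and protocols differ.

**Definition 10 (Normal Form).** Fix an order on $V$ that is topological for every $G[V\setminus X_n]$, such as a topological order of $G$. The *normal form* of $F$ results from four steps.

1. *Chain rule.* Expand $F$ into terms $H(i\mid M,do(X=x))$, where the vertex $i$ comes after all of $M$.
2. *Deleting observations.* In the latent projection onto $\{i\}\cup M\cup X$, let $S$ be the district of $\{i\}\cup M$ that contains $i$. Replace $M$ by $M\cap(S\cup\mathrm{pa}^*(S))$.
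3. *Deleting actions.* With the new $M$, put $A=\mathrm{An}_X(\{i\}\cup M)$. Replace $X$ by $\mathrm{pa}(A)\setminus A$, and restrict $x$ accordingly.
4. *Collecting.* Merge identical terms and discard those with coefficient zero.

A term is *derivable* if its set $A$ is derivable.

Steps 2 and 3 are instances of the first and third rules of the do-calculus.

**Theorem 11 (Complete Identification of Causal Information Measures).** Fix any ranges. A causal information measure $F$ is identifiable if and only if every term of its normal form is derivable. If some term is not derivable, then at almost every noisy SCM the values of $F$ compatible with the data contain a nondegenerate interval.

"Almost every" refers to Lebesgue measure in the coordinates of Appendix B. Step 1 creates at most $|V|$ terms per summand. For rational coefficients, the test therefore takes time polynomial in the sizes of $G$, $\mathcal A$ and the sum defining $F$.

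The proof treats interventional probabilities as polynomials and factors them into irreducibles. Logarithms of distinct irreducibles cannot cancel, and this forces every possible cancellation to have occurred in step 4.

**Corollary 12 (All Linear Identities).** A causal information measure is constant on the positive SCMs for $G$ if and only if its normal form is empty.

Thus the chain rule and the two deletion rules generate every linear identity between causal entropies.

### 4.2 Criteria for the Individual Quantities

**Corollary 13.** Suppose $V\in\mathcal A$, and let $X'$ be any protocol. Take m-separation in $G[V\setminus X]$.

1. For any set $Y$, each of $H_c(Y\mid do(X\sim X'))$ and $I_c(Y\mid do(X\sim X'))$ is identifiable if and only if $p(y\mid do(x))$ is.
2. Let $Y$ be a single variable. Let $Z_0$ consist of those $j\in Z$ that are not m-separated from $Y$ by $Z\setminus\{j\}$. Each of $H_c(Y\mid Z,do(X\sim X'))$ and $I_c(Y\mid Z,do(X\sim X'))$ is identifiable if and only if $p(y,z_0\mid do(x))$ is.
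3. For single variables $Y$ and $Z$, $\mathrm{MI}_c(Y\mid Z,do(X\sim X'))$ is identifiable if and only if $Y$ and $Z$ are m-separated or $p(y,z\mid do(x))$ is identifiable.

**Example 14.** With observational data, conditional causal entropy follows neither the criterion for conditional effects nor the one for joint effects.

In $X\to Z\to Y$ with $X\leftrightarrow Z$, the conditional effect $p(y\mid z,do(x))=p(y\mid z)$ is identifiable. By Corollary 13, $H_c(Y\mid Z,do(X\sim X'))$ is not.

Now take $X\to Z_1\to Y_1$, $Z_2\to Y_2$ and $X\leftrightarrow Z_2\leftrightarrow Z_1$, with $Y=\{Y_1,Y_2\}$ and $Z=\{Z_1,Z_2\}$. The causal entropies of $Z$ and of $Y\cup Z$ are both non-identifiable. Their difference $H_c(Y\mid Z,do(X\sim X'))$ has the normal form
$$\sum_xp_{X'}(x)H(Y_1\mid Z_1,do(X=x))+H(Y_2\mid Z_2).$$
All its terms are derivable, so it is identifiable.

## 5. Related Work

The quantities in Section 4 and their chain rules are due to Simoes et al. (2023, 2024). The causal information bottleneck (Simoes et al., 2025) assumes that the interventional distribution is given or identifiable. Corollary 13 shows that identifiability of that distribution is necessary for identifying the causal information gain of $Y$ for $X$. Tucci (2013) goes in the opposite direction, using the sign of an information measure to study identifiability of distributions.

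Complete identification algorithms are known for joint effects (Tian and Pearl, 2003; Shpitser and Pearl, 2006a; Huang and Valtorta, 2006) and for conditional effects (Shpitser and Pearl, 2006b). They extend to the experimental data used here (Lee et al., 2019; Kivva et al., 2022, 2023). The closest result on functionals that we know is Proposition 1 of Chen and Darwiche (2025): a single entry $p(y\mid do(x))$ is identifiable only if the whole effect is. Theorem 4 treats all analytic functionals, for which that conclusion fails and the core takes its place.

Kivva et al. (2026) show that the do-calculus is incomplete when the data are overlapping margins. Proposition 7 is different in kind, since its data are a full observational distribution.

Our coordinates are a variant of the parameterizations of Drton and Richardson (2008) and Evans and Richardson (2019). Lemma 17 is an interventional analogue of the full-dimensionality theorem of Evans (2018). Parity constructions along bidirected edges go back to Shpitser and Pearl (2006a). Step 2 of the normal form is the ordered Markov property of Richardson (2003).

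## 6. Discussion and Conclusion

For analytic functionals, the data reveal exactly the part of a causal effect that the do-calculus recovers. For linear combinations of causal entropies, a short symbolic computation decides whether that part suffices. Before using such a quantity as a learning objective, one can thus check whether the available distributions determine it.

We assumed finite ranges, positivity, a known graph, and data that record every variable not intervened on. Theorem 4 is a characterization, and we claim no efficient algorithm for arbitrary analytic functionals. Theorem 11 concerns protocols fixed in advance. The variant of conditional causal entropy that conditions before intervening, raised by Simoes et al. (2024), involves counterfactuals and is not covered.

## Appendix A. Structural Causal Models with Hidden Confounders

We use the following standard facts. The first two follow directly from (1).

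**(A1)** $Q[S]$ is the product of $Q[D]$ over the districts $D$ of $S$.

**(A2)** If $h$ is a sink of $S$, then $\sum_{v_h}Q[S]=Q[S\setminus\{h\}]$.

**(A3)** In a positive SCM, each district $D$ of $S$ satisfies $Q[D]=\prod_{i\in D}Q[S_{\le i}]/Q[S_{<i}]$ for a topological order (Tian and Pearl, 2003). With (A2), this makes $Q[C]$ a continuous function of $Q[A]$ for every $C\in\mathrm{Int}(A)$.

**(A4)** A connected $D\subseteq A$ lies in $\mathrm{Int}(A)$ if and only if there is no *hedge* for it, that is, no connected $C$ with $D\subsetneq C\subseteq A$ whose sinks all lie in $D$.

To see (A4), start from the district of $A$ containing $D$. Repeatedly delete sinks outside $D$ and pass to the district containing $D$. A hedge survives all such steps, and the process ends either at $D$ or at a hedge. This is also the polynomial-time test.

**(A5)** The *augmented graph* joins two vertices if both lie in $D\cup\mathrm{pa}(D)$ for some district $D$. Two sets are m-separated by a third if and only if it separates them in the augmented graph of the subgraph on the ancestors of all three (Richardson, 2003). This relation implies conditional independence, satisfies the semigraphoid axioms, and is preserved by latent projection.

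## Appendix B. Coordinates for Interventional Distributions

For connected $C$, let $L_C$ be the space of real functions of $v_{C\cup\mathrm{pa}(C)}$ that sum to zero over $v_h$ for each sink $h$ of $C$. Let $\pi_C$ be the projection onto $L_C$ that subtracts the average over each sink in turn. By (A2),
$$\theta_C:=\pi_CQ[C]=\sum_{J\subseteq\mathrm{sinks}(C)}\frac{(-1)^{|J|}}{|R_J|}\,Q[C\setminus J].\tag{3}$$
We call $\theta=(\theta_C)_C\in\bigoplus_CL_C$ the *coordinates* of the SCM. The SCM with uniform mechanisms has $\theta=0$.

**Lemma 15 (Coordinates).** In every SCM,
$$Q[S]=\prod_{D\text{ district of }S}(\theta_D+r_D).\tag{4}$$
Here $r_D$ is a fixed linear combination, with constant coefficients, of possibly empty products of functions $\theta_C$ over pairwise disjoint sets $C\in\mathrm{Int}(D)\setminus\{D\}$. Two positive SCMs have the same data if and only if they have the same $(\theta_C)_{C\in\mathcal D}$.

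*Proof.* Solve (3) for the term $J=\emptyset$, apply (A1), and induct on the size of the set. This gives (4), which expresses the data through $(\theta_C)_{C\in\mathcal D}$. The converse follows from (A3). ∎

We use (4) to regard each $Q[S](v)$ as a polynomial on all of $\bigoplus_CL_C$.

A *product function for $S$* is a function $\varphi=\prod_{j\in S\cup\mathrm{pa}(S)}\varphi_j(v_j)$ in which $\varphi_h$ sums to zero for every sink $h$ of $S$. Each $L_C$ has a basis of product functions. For every vertex $i$, fix a nowhere vanishing function $\sigma_i$ on $R_i$ with sum zero.

**Lemma 16 (Splitting).** A product function for $S$ can be written as $\prod_{i\in S}b_i$, where $b_i$ is a zero-sum function of $v_i$ times one-variable functions of parents of $i$. For each district $D$ of $S$, the product $b_D:=\prod_{i\in D}b_i$ lies in $L_D$.

*Proof.* Give each sink $h$ the factor $\varphi_h$. Give every other $j\in S$ the factor $\sigma_j$, and give $\varphi_j/\sigma_j$ to any one child of $j$ in $S$. For $j\notin S$, give $\varphi_j$ to one child in $S$. If $h$ is a sink of $D$, then $v_h$ occurs in $b_D$ only through $b_h$, so $b_D\in L_D$. ∎

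Consider vectors whose components are indexed by sets. A map is *triangular* if its $C$-component is a nonzero scalar multiple of the $C$-input plus a polynomial in the inputs indexed by proper subsets of $C$. By back-substitution, a triangular map has a polynomial inverse.

**Lemma 17 (Realization).** Let a noisy SCM have coordinates $\theta^0$. Every $\theta$ close enough to $\theta^0$ is the coordinate vector of a noisy SCM with the same ranges.

*Proof.* Choose a basis of product functions for each $L_C$. Index all basis elements by $g$, with $\varphi_g\in L_{C_g}$, and split $\varphi_g=\prod_{i\in C_g}b_{g,i}$. For each $g$ and each bidirected edge $e$ inside $C_g$, attach a new independent uniform sign $\xi_{g,e}$ to the endpoints of $e$.

Given small reals $t_g$, choose $s_{g,i}$ of absolute value $|t_g|^{1/|C_g|}$ with $\prod_{i\in C_g}s_{g,i}=t_g$. Replace the original mechanisms $p_i^0$ by
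$$p_i=p_i^0+\sum_{g:\,i\in C_g}s_{g,i}\,b_{g,i}\prod_{e\ni i,\ e\subseteq C_g}\xi_{g,e}.$$
For small $t$ these are noisy mechanisms.

Expand (1), so that each vertex of $S$ selects $p_i^0$ or an index $g$. If the vertices selecting $g$ form a nonempty proper subset of the connected set $C_g$, then some $\xi_{g,e}$ occurs exactly once, and the term has mean zero. Hence
$$Q[S]=\sum_\Gamma Q^0\Big[S\setminus\bigcup_{g\in\Gamma}C_g\Big]\prod_{g\in\Gamma}t_g\varphi_g,$$
where $\Gamma$ runs over the sets of indices whose $C_g$ are pairwise disjoint subsets of $S$. Therefore
$$\theta_C=\theta^0_C+\sum_{g:\,C_g=C}t_g\varphi_g+P_C,$$
where $P_C$ is a polynomial without constant term in the $t_g$ with $C_g\subsetneq C$. This map is triangular and sends $0$ to $\theta^0$, so small $t$ cover a neighbourhood of $\theta^0$. ∎

## Appendix C. Proofs for Results on Functionals of Causal Effects

Write $\tau_S=\pi_S^*K_S$ for the coordinates of the induced SCM for $G^*$. Let $\mathcal I$ be the family of sets $S$ that are connected in $G^*$ and have $\bar S$ derivable.

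A *link* of $\bar S$ is a directed edge $w\to c$ inside $\bar S$ with $w\notin O$. The links connect each $\bar i$ with $i\in S$. So if $S$ is connected in $G^*$, the links and the bidirected edges inside $\bar S$ together connect $\bar S$.

**Lemma 18 (Lifting).** Let a noisy SCM for $G$ have $G^*$-coordinates $\tau^0$. For each $\tau$ near $\tau^0$ there is a noisy SCM $\mathcal C(\tau)$ for $G$ with $G^*$-coordinates $\tau$. These SCMs have common ranges, unchanged on $O$, and the data of $\mathcal C(\tau)$ depend only on $(\tau_S)_{S\in\mathcal I}$.

*Proof.* **Enlarging the ranges.** Choose a basis of product functions for each $L_S^*$, indexed by $g$ with $\varphi_g\in L^*_{S_g}$. The sinks of $S_g$ in $G^*$ are the sinks of $\bar S_g$ in $G$. Thus $\varphi_g$ is also a product function for $\bar S_g$, and Lemma 16 gives $\varphi_g=\prod_{i\in\bar S_g}b_{g,i}$.

For each $g$ and each link $w\to c$ of $\bar S_g$, append a sign $\zeta_{g,w,c}$ to the value of $w$. Extend the given SCM by making these signs independent and uniform, and letting all children ignore them. The extension is noisy and has the same kernels $K_S^0$. Its coordinates $\theta^0_C$ do not depend on the signs.

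Let $a_{g,i}$ be $b_{g,i}$ times the signs $\zeta_{g,w,c}$ of all links of $\bar S_g$ incident to $i$. For a district $D$ of $\bar S_g$, put $a_{g,D}=\prod_{i\in D}a_{g,i}$. As in Lemma 16, $a_{g,D}\in L_D$. Each sign occurs at both ends of its link, so
$$\prod_Da_{g,D}=\varphi_g.\tag{5}$$

**Perturbing the coordinates.** Choose a district $D_g$ of $\bar S_g$, with $D_g\notin\mathcal D$ whenever $S_g\notin\mathcal I$. For $t_g\in[-1,1]$, let $s_{g,D}=t_g$ if $D=D_g$, and $s_{g,D}=1$ otherwise. Put
$$\theta_C(t)=\theta_C^0+\varepsilon\sum_{g:\ C\text{ is a district of }\bar S_g}s_{g,C}\,a_{g,C}.$$
Fix $\varepsilon>0$ so small that Lemma 17 realizes every $\theta(t)$ by a noisy SCM. By Lemma 15 and the choice of $D_g$, the data of this SCM depend only on $t_{\mathcal I}:=(t_g)_{S_g\in\mathcal I}$.

**Computing $K_S$.** Let $S$ be connected in $G^*$. Insert $\theta(t)$ into (2) and (4), and expand. Each term is a product over pairwise disjoint sets $C\subseteq\bar S$, each of which selects $\theta_C^0$ or an index $g$. The sets selecting $g$ are districts of $\bar S_g$.

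Suppose that some but not all districts of $\bar S_g$ select $g$. Then a link $w\to c$ of $\bar S_g$ has exactly one end in their union, so $\zeta_{g,w,c}$ occurs exactly once in the term. Moreover $w\in\bar S\setminus S$, because $w\notin O$ and one of $w,c$ lies in $\bar S$. The sum in (2) therefore runs over this sign, and the term vanishes.

In a surviving term, each index $g$ that occurs is thus selected by all districts of $\bar S_g$. In particular $S_g\subseteq S$, and by (5) the index contributes $t_g\varphi_g$ times a power of $\varepsilon$. If $S_g=S$, the term comes from the product $\prod_D\theta_D$ in (4), and contains no other factor. Hence
$$K_S=K_S^0+\varepsilon^{d}\,|R_{\bar S\setminus S}|\sum_{g:\,S_g=S}t_g\varphi_g+P_S.$$
Here $d$ is the number of districts of $\bar S$, and $P_S$ is a polynomial without constant term in the $t_g$ with $S_g\subsetneq S$. Applying $\pi_S^*$ shows that $t\mapsto\tau$ is triangular and sends $0$ to $\tau^0$. Inverting it near $\tau^0$ defines $\mathcal C(\tau)$.

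**The data.** For $S\in\mathcal I$, the data determine $K_S$, so $\tau_S$ depends only on $t_{\mathcal I}$. Setting the other $t_g$ to zero shows that $t_{\mathcal I}\mapsto(\tau_S)_{S\in\mathcal I}$ is triangular, hence injective. So $(\tau_S)_{S\in\mathcal I}$ determines $t_{\mathcal I}$, and with it the data. ∎

**Proof of Theorem 4.** *Part 1.* Take two positive SCMs with the same core and with targets close to that of the given noisy SCM. By (A3), their coordinates $(\tau_S)_{S\in\mathcal S}$ are close to those of $\tau^0$, and they agree on $\mathcal S\cap\mathcal I$. Complete both vectors by $\tau_S^0$ for $S\notin\mathcal S$. Lemma 18 gives two SCMs with the same data. By Lemma 15 for $G^*$, their targets are the two we started with. Identifiability makes the two values of $\Phi$ equal.

*Part 2.* The data determine the core, which gives one direction. For the other, let $\Phi$ be analytic and identifiable.

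Write $(\tau_S)_{S\in\mathcal S}=(\alpha,\beta)$, where $\alpha$ collects the sets in $\mathcal I$. By (4), the target is a polynomial $T(\alpha,\beta)$. Near $0$ it is the target of an SCM, by Lemma 18 at the uniform SCM. Its components therefore sum to one identically. Let $\Omega$ be the open set of triples $(\alpha,\beta,\beta')$ for which $T(\alpha,\beta)$ and $T(\alpha,\beta')$ are positive. The function
$$\Delta(\alpha,\beta,\beta')=\Phi(T(\alpha,\beta))-\Phi(T(\alpha,\beta'))$$
is analytic on $\Omega$. It vanishes near $0$ by Lemma 18, and hence on the connected component of $0$.

Two positive SCMs with the same core give a point of $\Omega$. It remains to join that point to $0$ within $\Omega$. Number $O$ topologically, and write $[n]$ for its first $n$ vertices. In both induced SCMs for $G^*$, replace the mechanisms after vertex $n$ by uniform ones. Replace the mechanism $p_n$ by $sp_n+(1-s)/|R_n|$, with $s\in[0,1]$. Then $K_S$ becomes
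$$s\,\frac{K_{S\cap[n]}}{|R_{S\setminus[n]}|}+(1-s)\,\frac{K_{S\cap[n-1]}}{|R_{S\setminus[n-1]}|}.$$
This is positive, and by (A2) it is determined by the original $K_S$. The two modified SCMs thus still have the same $\alpha$. Letting $s$ decrease from $1$ to $0$, for $n=|O|,\dots,1$ in turn, gives the required path. ∎

**Proof of Corollary 5.** Here $\mathcal S=\{\{Y\}\}$ and $\bar Y$ is not derivable, so the core is empty. By Theorem 4, $\Phi$ is locally constant on targets of noisy SCMs. Mixing all mechanisms with uniform ones joins each such target to the uniform target through noisy SCMs. ∎

**Proof of Proposition 7.** Take $\pm1$-valued variables $x_1,x_2,a,b,c,d,e$. The directed edges are $x_1\to a$ and $x_2\to c$. The bidirected edges are $a\leftrightarrow b$ and $c\leftrightarrow d$, those from $e$ to each of $a,b,c,d$, and those from each $x_k$ to $b$ and $d$. Let $T=p(a,b,c,d,e\mid do(x_1,x_2))$.

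A connected subset of $\{a,b,c,d,e\}$ that meets both $\{a,c\}$ and $\{b,d\}$ has a hedge, obtained by adding $x_1$ or $x_2$. The sets $\{a,c,e\}$ and $\{b,d,e\}$ have none. So the core amounts to these two margins of $T$. In particular,
$$\delta=\sum_{x}\big[p(ace=-1\mid do(x))+p(bde=-1\mid do(x))\big]$$
is identifiable.

By (A1), the products $ab$ and $cd$ are independent under $do(x)$, with means $m(x_1)$ and $n(x_2)$. Since $abcd=(ace)(bde)$, we have $m(x_1)n(x_2)\ge1-2\delta$ for all $x$. If $\delta<1/5$, then $m(1)$ and $m(-1)$ have a common sign $s$ and absolute value above $3/5$. The inequality $Q[\{x_1,a,b\}]\le Q[\{a,b\}]$ then gives
$$p(ab\ne s)\le\sum_{x_1}p(ab\ne s\mid do(x_1))<2/5.$$
So $s$ is the sign of the observational mean of $ab$.

Choose a smooth $\psi$ that equals $1$ below $1/10$ and $0$ from $1/5$ on. Choose a smooth $\chi$ that equals the sign function outside $(-1/2,1/2)$. Then
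$$\Phi(T)=\psi(\delta)\,\chi\big(\mathbb E[ab\mid do(1,1)]\big)$$
is smooth and identifiable.

Finally, let $U_1,U_2,x_1,x_2$ be independent uniform signs. For $s=\pm1$, put
$$(a,b,c,d,e)=(U_1,\,sU_1,\,U_2,\,sU_2,\,U_1U_2),$$
and flip each of these five values independently with probability $10^{-3}$. Both SCMs are noisy and have the same core, but $\Phi=s$. ∎

**Proof of Proposition 8.** Take observational data and the edges
$$w\to y_1,\quad w\to m,\quad w\to y_2,\quad z\to m\to y_2,\quad x\to y_1,\quad x\leftrightarrow m\leftrightarrow y_1.$$
Let $z$ have range $\{0,1,2\}$, let $y_2$ have range $\{0,1\}^2$, and let the other ranges be $\{0,1\}$. Put $O=\{x,z,y_1,y_2\}$ and $T=p(y_1,y_2\mid do(x,z))$. By (A4), the core consists of the margins $K_{y_1}$ and $K_{y_2}$, and $Q[w]$, $Q[m]$, $Q[y_1]$, $Q[y_2]$ are identifiable.

Let $\Phi$ be the determinant of the three vectors
$$T(0,\cdot\mid 0,0),\qquad K_{y_2}(\cdot\mid z=1)-K_{y_2}(\cdot\mid z=0),\qquad K_{y_2}(\cdot\mid z=2)-K_{y_2}(\cdot\mid z=0),$$
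restricted to $y_2\in\{00,01,10\}$. Let $\Pi$ be the span of the two identifiable vectors $Q[y_2](\cdot\mid w,m=1)-Q[y_2](\cdot\mid w,m=0)$, for $w=0,1$. The last two columns are identifiable and lie in $\Pi$.

Between two SCMs with the same data, the difference in $Q[\{y_1,m\}]$ sums to zero over $m$. So the first column changes by an element of $\Pi$. As $\dim\Pi\le2$, the determinant does not change.

Now let $w$ be uniform, let $y_2=(w,m)$, and give $m$ a generic mechanism depending on $w$ and $z$ only. Then $\Phi$ is a fixed nonzero multiple of $p(y_1=0,w=0\mid do(x=0))$. Taking $y_1=w$, or taking $y_1$ independent and uniform, gives the same core and different values of $\Phi$. Both properties persist when every mechanism is mixed with a small uniform component. ∎

## Appendix D. Proofs for Results on Causal Entropy and Information Gain

The ranges are now fixed. Let $S$ be connected in some latent projection, and put $B=\bar S$ and $N=S\cup(\mathrm{pa}(B)\setminus B)$. For $v\in R_N$, define the polynomial
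$$f_{S,B,v}(\theta)=K_S(v)=\sum_{v_{B\setminus S}}Q[B].$$

**Lemma 19 (Irreducible Factors).** Each $f_{S,B,v}$ is irreducible over $\mathbb C$. Different triples $(S,B,v)$ give non-proportional polynomials.

*Proof.* Write $f=f_{S,B,v}$. For each district $D$ of $B$, call the variables that make up $\theta_D$ a *block*. By (4), $f$ has degree at most one in each block. Its part of degree one in every block is $\sum_{v_{B\setminus S}}\prod_D\theta_D$, which contains no other variables.

Apply Lemma 16 to the product of $\sigma_h(v_h)$ over the sinks $h$ of $B$. Consider the substitution
$$\theta_D=\lambda_Db_D\ \text{ for the districts }D\text{ of }B,\qquad\theta_C=0\ \text{ otherwise}.\tag{6}$$
The sinks of $B$ lie in $S$, so the coefficient of $\prod_D\lambda_D$ is $|R_{B\setminus S}|\prod_h\sigma_h(v_h)\ne0$. Hence every block occurs in $f$. The constant term is $1/|R_S|\neq0$.

Suppose $f=f_1f_2$. Each block occurs in exactly one factor. A factor without blocks divides all coefficients of $f$, viewed as a polynomial in the blocks. One of these is a nonzero constant, so that factor is constant.

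If both factors contain blocks, the districts split into two nonempty groups. Some link $w\to c$ joins the groups, say with $w$ in the group of $f_1$. In Lemma 16, give the factor $1/\sigma_w$ to $c$. The product of $b_D$ over the first group then depends on $v_w$ exactly through the factor $\sigma_w$, so it sums to zero over $v_w$. After (6), the monomial $\prod_{D\text{ in the first group}}\lambda_D$ thus has coefficient zero.

But that coefficient is the top coefficient of $f_1$ times the constant term of $f_2$. Both are nonzero, because the top coefficient and the constant term of $f$ are nonzero. This contradiction proves irreducibility.

Now let $f$ be proportional to $f'=f_{S',B',v'}$. The set $B$ is the union of the sets $C$ for which $\theta_C$ occurs in $f$, so $B=B'$. Since (4) holds in all SCMs, we may evaluate at deterministic ones. If every vertex $i$ is a constant $u_i$, then $f=\mathbf 1[u_S=v_S]$. Hence $S=S'$, $v_S=v_S'$ and $f=f'$.

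For $j\in N\setminus S$, take a directed path from $j$ through $B\setminus S$ to some $i\in S$. Let its mechanisms transmit whether $j$ has the value $v_j$, and let $i$ take the value $v_i$ exactly in that case. Fix the rest of $S$ at $v$. Then $f=1$ and $f'=\mathbf 1[v_j'=v_j]$. So $v=v'$. ∎

The next lemma is a classical monodromy argument.

**Lemma 20 (Independence of Logarithms).** Let $f_1,\dots,f_n$ be pairwise non-proportional real polynomials, irreducible over $\mathbb C$ and positive on an open ball. If real polynomials $g_k$ satisfy $\sum_kg_k\ln f_k=0$ on the ball, then every $g_k$ is zero.

*Proof.* It suffices to treat $g_1$. Since $f_1$ does not divide $f_2\cdots f_n$, the Nullstellensatz gives a complex point $z$ where $f_1$ vanishes and the others do not. Fix $\theta$ in the ball and restrict to the line $\theta+\lambda(z-\theta)$. No $f_k$ vanishes identically on it, and the identity holds for small complex $\lambda$.

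Continue the identity along a loop that winds once around $\lambda=1$ and around no other zero of any $f_k$. The left side changes by $2\pi\sqrt{-1}\,\mu g_1$, where $\mu\ge1$ is the order of the zero of $f_1$. Thus $g_1$ vanishes on the line, and in particular at $\theta$. ∎

**Proof of Theorem 11.** **The normal form equals $F$.** Consider a term in step 2. The vertex $i$ is a sink of $\{i\}\cup M$ in the projection. By (A1) and (A2) for that projection,
$$p(v_i\mid v_M,do(x))=\frac{K_S}{K_{S\setminus\{i\}}}=\frac{f_{S,B,v}}{\prod_{S'}f_{S',B',v'}}.\tag{7}$$
Here $B=\bar S$, the sets $S'$ are the districts of $S\setminus\{i\}$, and $B'=\bar S'\subsetneq B$. The assignments $v$ and $v'$ are restrictions of $(v_i,v_M,x)$.

The right side depends only on the variables in $N=S\cup\mathrm{pa}^*(S)$, which justifies step 2. Let $E=\{i\}\cup M$ after that step. The distribution of $E$ is a margin of $Q[A]$, which depends on $x$ only through $\mathrm{pa}(A)\setminus A$. This justifies step 3.

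Since $B\subseteq A$, formula (7) still holds for the reduced term, and
$$E\subseteq N\subseteq E\cup X,\qquad E=N\cap A,\qquad X=\mathrm{pa}(A)\setminus A,\qquad i=\max E.\tag{8}$$
For each term of the normal form, fix one such pair $(S,B)$.

**Sufficiency.** A derivable term is a function of $Q[A]$, which is identifiable.

**Necessity.** Suppose that some term is not derivable. Call a scalar coordinate of $\theta$ *free* if it belongs to some $\theta_C$ with $C\notin\mathcal D$. By Lemma 17, $F$ is an analytic function of $\theta$ on a ball around $0$. Assume, for a contradiction, that $\partial_\eta F=0$ on this ball for every free $\eta$.

Derivable terms do not depend on free coordinates, so we discard them. Conditional probabilities sum to one. In natural units, each remaining term therefore has derivative
$$\partial_\eta H(i\mid M,do(x))=-\sum_{v_E}\big(\partial_\eta\, p(v_E\mid do(x))\big)\ln p(v_i\mid v_M,do(x)).$$
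Insert (7). By Lemmas 19 and 20, the total coefficient of each $\ln f_{S,B,v}$ in $\partial_\eta F$ is zero.

Choose a remaining term whose set $B$ is maximal under inclusion. Take its pair $(S,B)$, and choose $v\in R_N$ consistent with its intervention. By maximality, $f_{S,B,v}$ occurs in no denominator of (7). Let $\mathcal T$ be the nonempty set of remaining terms that have the pair $(S,B)$ and an intervention consistent with $v$. Write $c_t,E_t,A_t,x_t$ for the coefficient, sets and intervention of $t\in\mathcal T$. The coefficient of $\ln f_{S,B,v}$ is $-\partial_\eta P$, where
$$P=\sum_{t\in\mathcal T}c_t\,p(v_{E_t}\mid do(x_t)).$$
So the polynomial $P$ contains no free coordinate.

Choose $t_0\in\mathcal T$ with $A=A_{t_0}$ maximal under inclusion, and write $E=E_{t_0}$ and $X=\mathrm{pa}(A)\setminus A$. Apply Lemma 16 to
$$\varphi=\mathbf 1[X=x_{t_0}]\prod_{h\text{ sink of }A}\sigma_h(v_h).$$
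Substitute $\theta_D=\lambda_Db_D$ for the districts $D$ of $A$, and set all other coordinates to zero. We compute the coefficient of $\prod_D\lambda_D$ in $P$.

- If $A_t\ne A$, then $A_t\not\supseteq A$ by maximality. So $Q[A_t]$ misses some $\lambda_D$, and the term contributes nothing.
- By (8), the terms with $A_t=A$ share $E$, $i$ and $X$. After step 4 their values $x_t$ are therefore distinct, and the indicator in $\varphi$ leaves only $t_0$.

The sinks of $A$ lie in $E$, so the coefficient is
$$c_{t_0}\,|R_{A\setminus E}|\prod_h\sigma_h(v_h)\ne0.$$
Thus $P$ depends on $\theta_D$ for every district $D$ of $A$. One of these districts lies outside $\mathcal D$, because $t_0$ is not derivable. This is the contradiction.

Hence $\partial_\eta F\not\equiv0$ for some free $\eta$. The coordinates of noisy SCMs form an open set by Lemma 17, and a connected one by mixing with uniform mechanisms. The function $F$ is analytic there, so $\partial_\eta F\ne0$ almost everywhere. At any such point, varying $\eta$ moves $F$ through an interval. By Lemma 15 it leaves the data unchanged. ∎

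**Proof of Corollary 12.** Apply Theorem 11 with $\mathcal A=\emptyset$. Identifiable then means constant, and no term is derivable. ∎

**Proof of Corollary 13.** Observational entropies are identifiable, so $I_c$ is identifiable exactly when $H_c$ is.

*Part 1.* Sufficiency is immediate. For necessity, all coefficients produced by the chain rule are positive, so nothing cancels. By Theorem 11 every reduced term is derivable, and this does not depend on the value $x$. Each conditional distribution in the chain rule for $p(y\mid do(x))$ is thus identifiable, and so is their product.

*Part 2.* In the projection of $G[V\setminus X]$ onto $\{Y\}\cup Z$, the set $Z_0$ is the neighbourhood of $Y$ in the augmented graph. By (A5), we may replace $Z$ by $Z_0$ in the conditional causal entropy. This proves sufficiency.

By contraction and weak union, no $j\in Z_0$ is m-separated from $Y$ by $Z_0\setminus\{j\}$. So for necessity we may assume $Z=Z_0$. By (A5), step 2 keeps exactly those $j\in M$ that are not m-separated from $i$ by $M\setminus\{j\}$.

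If $Y\notin\mathrm{An}_X(Z)$, choose the order with $Y$ after $Z$. The normal form consists of terms $H(Y\mid Z,do(x))$ with positive coefficients. Theorem 11 makes $\mathrm{An}_X(\{Y\}\cup Z)$ derivable.

If $Y\in\mathrm{An}_X(Z)$, the last vertex $i$ of $\{Y\}\cup Z$ lies in $Z$. Expand $H(Y,Z\mid do(x))-H(Z\mid do(x))$. The term for $i$ from the first entropy keeps $Y$. The term for $i$ from the second keeps all of $Z\setminus\{i\}$, because any two vertices of $Z$ are joined through $Y$ in the augmented graph. These terms cannot cancel. Hence $\mathrm{An}_X(Z)=\mathrm{An}_X(\{Y\}\cup Z)$ is derivable.

*Part 3.* The quantity is symmetric in $Y$ and $Z$, so let $Z$ precede $Y$. If they are m-separated, it is zero. Otherwise the terms $H(Y\mid Z,do(x))$ survive in the normal form, and identifiability forces $\mathrm{An}_X(\{Y,Z\})$ to be derivable. The converse is immediate. ∎
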